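\documentclass[twocolumn,prl,amsfonts,amsmath,amssymb]{revtex4}

\newcommand{\para}[1]{\medskip{\em #1}\/.---}
\newcommand{\head}[1]{\bigskip\noindent{\bf\large #1}\par\medskip}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\prf}{\smallskip\noindent{\em Proof.}\ }
\newcommand{\qd}{\hfill$\square$\medskip}
\newcommand{\ep}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{High-Girth Graphs and Inverse Graphs Are Hard for Cutting Planes\\ with Polynomial Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that concrete sparse graphs are hard instances of the maximum independent set problem for cutting-plane refutation with polynomially bounded coefficients, even when derived inequalities may be reused without limit.
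For every graph with $N$ vertices, bounded degree and girth $\Omega(\log N)$, and every fixed $\ep>0$, such a proof that the independence number is at most $(1/2-\ep)N$ has $\exp(N^{\Omega(1)})$ lines.
The same holds for the inverse graphs proposed by Shiraishi and Takahashi, whose independence ratio stays away from $1/2$, and with high probability for random regular graphs of fixed degree.
\end{abstract}

\maketitle

\para{Introduction}
Sparse random graphs are believed to be hard instances of many optimization problems, and one would like to name specific graphs that are provably hard.
For the maximum independent set problem (MIS), Shiraishi and Takahashi proposed the inverse graphs modulo a prime~\cite{ST}.
These graphs have few short odd cycles, and they deduced that no covering by cycles and chains bounds the independence ratio away from $1/2$.
Such a covering is only the first round of the cutting-plane method~\cite{Chv73,CCT}.
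An integer programming solver goes on to derive new inequalities from old ones, stores them, and branches.
The question is whether the hardness survives this.

The known lower bounds on the length of cutting-plane proofs use a division of the variables into two sides.
They apply to clique--coloring and lifted formulas~\cite{BPR,Pud,GGKS,She}, to random formulas of logarithmic width~\cite{FPPR}, and to a binary encoding of the clique problem~\cite{dR}.
Reductions turn some of these into specially built hard graphs, but say nothing about a prescribed sparse graph.
For sparse graphs there are length bounds in weaker systems~\cite{Chv77,BIS}, and bounds on the number of rounds of linear programming hierarchies~\cite{ABLT,CMM}.
For cutting planes, a bound on rounds does not give an exponential bound on length: Tseitin formulas need linearly many rounds~\cite{BGHMP} and yet have quasipolynomial proofs~\cite{DT}.

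In this Letter we prove a length bound $\exp(N^{\Omega(1)})$ for cutting planes with polynomially bounded coefficients.
It holds for {\it every} graph of bounded degree and logarithmic girth, and for every claimed ratio bounded away from $1/2$.
We then transfer it to the inverse graphs.
We know of no earlier superpolynomial bound in this system for the inverse graphs or for random regular graphs of fixed degree.
The proof does not divide the variables into two sides.

\para{Maximum independent set problem}
Let $G=(V,E)$ have $N$ vertices.
An independent set is a vector $x\in\{0,1\}^V$ that satisfies the {\it edge inequalities}
\begin{equation}
x_u+x_v\le 1\qquad (uv\in E).
\end{equation}
The maximum of $\sum_v x_v$ is the independence number $N^*$.
An algorithm that solves MIS must find a large independent set and must also refute the existence of a larger one.
As in Ref.~\cite{ST}, we study the second task and allow an error $o(N)$.

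\para{Cutting-plane refutation}
A {\it proof} of the bound $B$ is a sequence of {\it lines} $a\cdot x\le b$, with $a\in\mathbb Z^V$ and $b\in\mathbb Z$, that ends with $\sum_v x_v\le\lfloor B\rfloor$.
Each line is an edge inequality, or holds at every point of $\{0,1\}^V$ that satisfies at most two specified earlier lines, its {\it premises}.
A line may be a premise any number of times.
The {\it length} is the number of lines.
The proof has {\it coefficients at most} $N^C$ if $|a_v|\le N^C$ in every line.

This is the semantic form of cutting planes~\cite{BPR,FHL}.
It includes the usual rules of addition and of division with rounding.
A cycle-chain refutation adds the edge inequalities around each cycle, divides by two, rounds down, and sums the results.
If it covers each vertex polynomially many times, it is a proof with polynomial length and coefficients.

The system also contains branch-and-cut with branching on single variables.
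A line derived at a node of the search tree is written as $a\cdot x\le b+(2N^{C+1}+1)n(x)$, where $n(x)$ counts the branching decisions that $x$ contradicts.
The conclusions at two children then imply the conclusion at their parent, and the coefficients remain polynomial.

Our main result is the following.

\stm{Theorem}
{\it For all $d\ge3$ and $\kappa,\ep>0$ there is $c>0$ such that the following holds for every fixed $C\ge1$ and all sufficiently large $N$.
Let $G$ have $N$ vertices, maximum degree at most $d$, and girth at least $\kappa\log N$.
Then every proof of the bound $(1/2-\ep)N$ with coefficients at most $N^C$ has length at least $\exp(N^{c/C})$.}

\medskip
The constant $1/2$ is optimal, since the sum of all edge inequalities of a regular graph gives the bound $N/2$.

\para{The graph sequence}
For a prime $p$, the {\it inverse graph} $G_p$ has vertex set $\mathbb F_p$.
It joins $x$ to $x\pm1$, and to $-1/x$ when $x\ne0$.
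Loops play no role below.
Let $S_C(p,\ep)$ be the least length of a proof of the bound $(1/2-\ep)p$ for $G_p$ with coefficients at most $p^C$.
For fixed $\ep>0$ and $C\ge 1$, with some $c=c(\ep)>0$, we establish
\begin{align}
S_C(p,\ep)&\ge\exp(p^{c/C})\quad\text{for large }p,\label{m1}\\
\limsup_{p\to\infty}\frac{N^*}{N}&<\frac12 .\label{m2}
\end{align}
Together they show that every proof of the bound $N^*+o(N)$ with polynomial coefficients has length $\exp(p^{\Omega(1)})$.

\para{Part 1: Lower bound on refutation}
The inverse graph is full of hexagons, so we first pass to a quotient of large girth.
On $\mathbb F_p\cup\{\infty\}$ put $R(x)=-1/x$ and $J(x)=-1/(x+1)$.
Then $J$ has order three, and
\begin{equation}
RJ(x)=x+1,\qquad RJ^{-1}(x)=\frac{x}{x+1}.\label{maps}
\end{equation}
Form a multigraph whose vertices are the orbits of $J$, with one edge between the orbits of $x$ and $Rx$ for each pair $\{x,Rx\}$.
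By Eq.~\eqref{maps}, every edge of $G_p$ projects to an edge of this multigraph.
Delete the orbit $\{0,-1,\infty\}$ and the orbits that contain a fixed point of $R$ or $J$.

A remaining cycle of length $k$ gives a fixed point of a product of $k$ of the two maps in Eq.~\eqref{maps}.
The matrix of this product has entries in $[0,2^k]$ and a positive off-diagonal entry.
If $2^k<p$, it is not scalar modulo $p$, so it has at most two fixed points.
This is the counting argument of Ref.~\cite{ST}.
Deleting $O(\sqrt p)$ further orbits therefore leaves a simple graph $H$ with $p/3-O(\sqrt p)$ vertices, maximum degree at most three, and girth at least $\frac12\log_2p$.

In a proof for $G_p$, substitute one variable for the three vertices of each remaining orbit, and substitute $0$ for all other vertices.
Each edge inequality becomes an edge inequality of $H$ or a tautology.
Inferences stay valid, and coefficients grow by a factor of at most three.
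One more line gives the bound $(1/2-\ep/2)|V(H)|$.
The Theorem now yields Eq.~\eqref{m1}.

The Theorem is proved in full in the Supplemental Material, and we describe the idea here.
Start from the fractional point with all coordinates slightly below $1/2$.
It violates the last line.
After making a few coordinates Boolean and a few linear forms integral, we can pass from a violated line to a violated premise.
Large girth allows this without violating an edge.
To continue through a long proof we must also release what was fixed, and each release loses a little of the violation.

The loss is recovered whenever we reach a line that is far from everything currently fixed, because a small perturbation of the point then increases the violation.
These perturbations could accumulate.
But a short proof has few lines.
We put Gibbs weights on them and fix in advance the directions that many lines share.
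Each new perturbation is then almost invisible to most lines, and a slow decay keeps the total under control.
As a result, a procedure that reaches a line at distance $r$ from the fixed forms yields one that reaches distance $N^{\tau}r$, for a constant $\tau>0$.
After a bounded number of such steps the distance exceeds what polynomial coefficients allow.

\para{Part 2: Upper bound on the independence ratio}
Reference~\cite{ST} obtains Eq.~\eqref{m2} from Hoffman's eigenvalue bound.
For completeness we derive it from Selberg's theorem in the following form~\cite{Lub}.
For a fixed generating set, the Schreier graphs of the transitive actions of $\mathrm{PSL}_2(\mathbb Z)$ that factor through a congruence quotient have edge expansion at least a constant $h>0$.

Let the generators $x+1$, $x-1$ and $R$ act on $(\mathbb F_p\cup\{\infty\})\times\{\pm\}$, each reversing the sign.
The sign character is the parity of the action on $\mathbb F_2\cup\{\infty\}$, so this action factors through level $2p$.
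It is transitive for odd $p$, because the $p$th power of $x+1$ reverses only the sign.

Take an independent set of $G_p$, remove $0$ and the fixed points of $R$, and call the result $I$.
The set $(I\times\{+\})\cup(I^c\times\{-\})$ contains half of all points, and $3(p+1)-6|I|$ edges leave it.
Hence $|I|\le(1/2-h/6)(p+1)$, which proves Eq.~\eqref{m2}.

\para{Discussion}
The scarcity of short cycles, which defeats one round of covering, also defeats all cutting-plane proofs with polynomial coefficients up to length $\exp(N^{\Omega(1)})$.
Since the Theorem uses only degree and girth, it covers explicit and random instances alike.
The nonbipartite Ramanujan graphs of Ref.~\cite{LPS} have logarithmic girth and ratio at most $2/\sqrt d$.
Their true ratio can thus be arbitrarily small while the ratio provable by short proofs of this kind stays at $1/2-o(1)$.
A random regular graph of fixed degree has logarithmic girth after the deletion of $o(N)$ vertices, with high probability~\cite{MWW}.
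So the lower bound applies to random cubic graphs, whose ratio is below $0.456$~\cite{McK}.

The result does not cover unbounded coefficients or branching on general linear forms~\cite{FGI}, and we leave both open.
It also cannot extend to semidefinite certificates, since Hoffman's bound already beats $1/2$ on the Ramanujan graphs above.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}

\begin{center}
{\bf\Large Supplemental Material: Proof of the Theorem}
\end{center}

Several tools are adapted from earlier work.
These are the decomposition of high-girth graphs along long paths~\cite{ABLT,CMM}, the Fourier method for hitting exact values~\cite{KLP}, exponential potentials with blocked subspaces~\cite{LRR}, and the approximation of a second-moment matrix by samples~\cite{FKV}.

\head{Parameters and notation}

Fix $d,\kappa,\ep,C$ and let $N\to\infty$.
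Implied constants may depend on these four numbers.
Choose an integer $\ell\ge\max(10,4/\ep)$ and set
\[
\eta=\frac12-\frac2\ell,\quad \rho=\frac{\ell}{\ell-1},\quad D=8\ell,\quad
\beta=\min\Big(\frac12,\frac{\kappa}{20\ell}\Big),\quad
\theta=\frac1{10\ell(d+1)},\quad \tau=\frac{\beta}{16(50+5/\theta)} .
\]
None of these depends on $C$.
Put $P=\lfloor N^\tau\rfloor$, $L=\lceil (C+2)/\tau\rceil+23$, $\Lambda=\lfloor P^{1/(4L)}\rfloor$, and
\[
\lambda=P^{-4},\quad k=16P^{16},\quad q=P^{18},\quad \sigma=P^{20},\quad \Gamma=P^{24},\quad
m_0=P^{50},\quad m=m_0P^{5/\theta},\quad Q=m^{10}.
\]
For $0\le j\le L$ put $\gamma_j=\Lambda^{2j}P^{22}$ and $\mu_j=\Lambda^{4j}m^4$.
Put $r_0=0$ and $r_j=P^{j-22}$ for $j\ge1$.
Then
\begin{equation}
m^{16}\le N^\beta,\qquad \gamma_j\le P^{22.5},\qquad \mu_j\le Pm^4,\qquad 1+\gamma_jr_j\ge P\sigma r_{j+1}.\label{par}
\end{equation}
We assume a proof with $S\le e^\Lambda$ lines and derive a contradiction.
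This proves the Theorem, since $\Lambda\ge N^{c/C}$ for a suitable $c=c(d,\kappa,\ep)$.
We refer to a line by its vector $a$ and write $b$ for its right side.

We write $\|\cdot\|$ for the Euclidean norm, $f\one_B$ for the restriction of a vector $f$ to $B$, and $B^{+r}$ for the set of vertices within distance $r$ of $B$.
Let $f_{(1)}\ge f_{(2)}\ge\cdots$ be the absolute values of the entries of $f$, padded with zeros.
Ties are broken by a fixed order on $V$.
Let $\tp_n(f)$ be the set of positions of the $n$ largest entries, and let $\tp(f)=\tp_m(f)$.
The {\it tail} of $f$ is $f\one_{V\setminus\tp(f)}$.
Define
\[
\Sigma_n(f)=\sum_{i\le n}\min(f_{(i)},f_{(m_0)}).
\]
For $n\ge m_0$ we have $nf_{(n)}\le\Sigma_n(f)$.
For $n>m$, the number $f_{(n)}$ is at most the norm of the tail divided by $\sqrt{n-m}$.
Restricting $f$ to a subset increases neither $\Sigma_n(f)$ nor the norm of the tail.

\head{Local rounding}

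A {\it point} is a vector $y\in[0,1]^V$.
A vertex is {\it free} if $0<y_v<1$, and $F(y)$ is the set of free vertices.
The point is {\it admissible with tolerance} $t$ if the following hold.
\begin{itemize}
\item[(i)] Every vertex of value greater than $1/2$ has only neighbors of value $0$.
\item[(ii)] Every free value is within $t$ of one of $\eta$, $\rho\eta$, $2\rho\eta$, $2\rho^2\eta$.
\end{itemize}
The default tolerance is $1/(10\ell)$.
Note that $\rho\eta\le1/2-1/\ell$ and $3/5\le2\rho\eta\le2\rho^2\eta\le1-2/\ell$.
A free vertex is {\it low} if its value is at most $1/2$, and {\it raised} if its value is within the tolerance of $\rho\eta$.
An admissible point satisfies every edge inequality.

\stm{Lemma 1}
{\it If $|X|\le N^\beta$, there is a random set of cut vertices in $X$ with the following properties.
Each vertex is cut with probability $1/\ell$.
The uncut vertices of $X$ induce trees of diameter less than $D$.
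The cut is chosen independently on the parts of a fixed partition of $X$ into sets of bounded diameter.}

\prf
Every nonempty induced subgraph of $G[X]$ has a vertex of degree at most one or a path of $4\ell$ vertices of degree two.
Otherwise no component is a cycle, and suppressing the vertices of degree two leaves a multigraph of minimum degree at least three.
That multigraph has a cycle with at most $2\log_2|X|+2$ edges.
So $G$ has a cycle of length at most $8\ell(\log_2|X|+1)<\kappa\log N$, which is impossible.

Remove such vertices and paths until nothing is left.
Put them back in reverse order to build a rooted forest.
A single vertex hangs from its neighbor, if it has one.
A path is split at its middle edge, and each half hangs from the outer neighbor of its end.
The only edges outside the forest are the middle edges, whose ends we call tips.

Divide the forest into subtrees of $\ell$ levels, rooted at the depths divisible by $\ell$.
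In each subtree cut one uniformly random level.
Every descending path of $2\ell$ vertices then contains a cut vertex.
So if a component of the remaining forest contains a tip, its root lies in the half path of that tip.
The half paths are disjoint, so each component contains at most one tip.
The middle edges therefore join these components at most in pairs.
\qd

Give each vertex an independent uniform variable $\omega_v\in[0,1]$.
{\it Rounding} $v$ replaces its value by $1$ if $\omega_v$ is at most that value, and by $0$ otherwise.
We apply two random operations to an admissible point, in the following order.

\smallskip\noindent
(R) {\it Reserving in a region $W$.}
Choose each free vertex of $W$ independently with probability $1/\Lambda$.
A free vertex with a chosen neighbor gets the value $0$.
The value of any other free vertex is divided by the probability that it has no chosen neighbor.
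Then round the chosen vertices that have no chosen neighbor, and call them {\it reserved}.

\smallskip\noindent
(S) {\it Settling a target $T$}, where $T^{+D}\subset X$.
Take the cut of Lemma~1.
Select one color class of each tree, using a fair coin attached to its first vertex.
Change each low vertex of $T^{+D}$ as follows.
If it is cut, it gets the value $0$.
If its tree misses $T$, its value is multiplied by $\rho$.
If its tree meets $T$, its value is multiplied by $2\rho$ when it is selected and by $0$ otherwise.

\smallskip
Both operations preserve expectations and property (i), and neither changes a vertex that is not free.
After (S), each vertex of $T$ has value $0$ or has only neighbors of value $0$.
A free vertex stays free with probability at least $1/3$.
All probabilities used in a rounding lie in $[1/(2\ell),1-1/(2\ell)]$, and this remains so after a change of $o(1)$.

Each resulting value depends on $O(1)$ of the independent random choices, and each choice affects $O(1)$ values.
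For any bounded random vector $Z$ with this property and any fixed $f$, the bounded differences inequality~\cite{McD} gives
\begin{equation}
\Pr\big[\,|f\cdot(Z-\mathbb EZ)|>P^{10}\|f\|\,\big]\le e^{-\Omega(P^{20})}.\label{conc}
\end{equation}

\head{Rounding that preserves linear forms}

Let $\cL$ be a set of at most $P^{17}$ lines.
A {\it switch} is a vector in $\{0,\pm1\}^V$ that has at most $q$ nonzero entries and is orthogonal to all lines of $\cL$.
Any $q$ vertices support a nonzero switch, by the pigeonhole principle and $2^q>(2N^{C+1}+1)^{|\cL|}$.
For $A\subset V$, let $K$ be the span of the switches supported in $A$.
Let $U$ be the orthogonal complement of $K$ in $\mathbb R^A$.

Take a maximal subset of $A$ that supports no nonzero switch.
It has fewer than $q$ elements, and each coordinate of $u\in U$ is a signed sum of coordinates from this subset.
Hence $\dim U<q$.
Also, the torus $\mathbb T=U/(U\cap\mathbb Z^A)$ splits into at most $N^{3q}$ {\it cells}, on each of which every coordinate varies by at most $q/N^3$ modulo $1$.

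Write $\langle t\rangle$ for the distance from $t$ to the nearest integer, and put $\Delta_F(u)=\sum_{v\in F}\langle u_v\rangle^2$.
A set $F\subset A$ is {\it $s$-regular} for $(\cL,A)$ if every $u\in U$ with $\Delta_F(u)\le s$ has $\langle u_v\rangle\le1/(10q)$ for all $v\in A$.

\stm{Lemma 2}
{\it (a) Let $F$ be $s$-regular with $s\ge Q/100$, and let $u\in U$.
If $\|u\one_F\|^2\le s$, then $\Delta_F(u)=\|u\one_F\|^2$.
Always $\|u\|_\infty\le\|u\one_F\|/\sqrt Q$.
If $u$ has norm at most $t$ outside some set of at most $Q/2$ vertices, then $\|u\|\le2t$ and $\|u\|_\infty\le2t/\sqrt Q$.

(b) From any set of vertices one can delete at most $100q^5Q$ so that the remaining set $A$ is $Q$-regular for $(\cL,A)$.

(c) Let $y\in\mathbb Z^V+K$ be a point whose free values lie in $[1/(2\ell),1-1/(2\ell)]$, and let $F(y)$ be $(Q/100)$-regular.
If $z$ is obtained by rounding all free vertices, then $\Pr[z-y\in K]\ge N^{-4q}$.}

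\prf
(a) If $\|u\one_F\|^2\le s$, regularity applies to $tu$ for all $0\le t\le1$.
By continuity in $t$, this gives $\|u\|_\infty\le1/(10q)$.
The first claim follows, and scaling gives the second.
For the third, any $Q/2$ coordinates carry at most half of $\|u\|^2$.

(b) While the current set $A_i$ is not regular, take $u^i$ in its space $U$ and $v_i\in A_i$ with $\Delta_{A_i}(u^i)\le Q$ and $\langle u^i_{v_i}\rangle>1/(10q)$.
Delete all $v$ with $\langle u^i_v\rangle>1/(10q^2)$.
There are at most $100q^4Q$ of these, and $v_i$ is one of them.
If this happened $q$ times, then $v_1,\dots,v_q$ would support a nonzero switch.
Let $i$ be the least index in its support.
The switch is supported in $A_i$, so it is orthogonal to $u^i$.
This gives $\langle u^i_{v_i}\rangle\le(q-1)/(10q^2)$, a contradiction.

(c) The map $u\mapsto e^{2\pi iu\cdot(z-y)}$ is a character of $\mathbb T$, and it is trivial exactly when $z-y\in K$.
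So the probability equals the integral over $\mathbb T$ of $\varphi(u)=\mathbb Ee^{2\pi iu\cdot(z-y)}$.
Put $F=F(y)$.
By independence, $|\varphi(u)|\le e^{-\Omega(\Delta_F(u))}$.
Thus the region $\Delta_F\ge P^{19}$ contributes at most $e^{-\Omega(P^{19})}$ in absolute value.

Outside this region, $u=n+f$ with $n$ integral and $\|f\|_\infty\le1/(10q)$.
The product of $n$ with a switch in $A$ is an integer of absolute value less than one, so $n,f\in U$ and $\varphi(u)=\varphi(f)$.
The factor of $\varphi(f)$ at a free vertex is $1-O(f_v^2)+iO(|f_v|^3)$.
By (a), the argument of $\varphi(f)$ is $O(\|f\one_F\|^3/\sqrt Q)=o(1)$.
Hence $\operatorname{Re}\varphi\ge0$ there.

Finally, $\operatorname{Re}\varphi\ge1/2$ on the set where all $\langle u_v\rangle\le q/N^3$.
This set contains a translate of every cell, so its measure is at least $N^{-3q}$.
\qd

\head{The inductive statement}

A {\it context of level $j$} is a triple $(\cL,A,y)$ with the following properties.
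\begin{itemize}
\item The set $\cL$ contains at most $(L-j)(k+3)$ lines.
\item The point $y$ is admissible with tolerance $4^{-j}/(10\ell)$ and has at most $\Lambda^{L-j}m^{15}$ raised vertices.
\item We have $y\in\{0,1\}^V+K$, and $F(y)$ is $(Q/10)$-regular.
\end{itemize}
For a line $a$, let $\tilde a$ be a vector in $a\one_A+U$ whose tail has the least norm.
The minimum exists, since it is the best of finitely many least-squares problems.
Let $\bar a$ be that tail.
Then $\tilde a\cdot g=a\cdot g$ for $g\in K$.
By Lemma~2(a), $\|\tilde a\|\le5\|a\|$, and $\tilde a=0$ if $a\in\cL$.
Define
\[
\nu(a)=\|\bar a\|+\Sigma_m(\tilde a)/\Gamma,\qquad \val(a,\xi)=a\cdot y+\tilde a\cdot(\xi-y).
\]
The number $\nu(a)$ measures the distance of the line from the forms fixed by the context.
If $\xi\in y+K$, then $\val(a,\xi)=a\cdot\xi$.
We say that $\xi$ {\it defeats} the line $a$ if
\[
\val(a,\xi)\ge b+\tfrac12+\sqrt P\,\sigma\nu(a).
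\]

\stm{Proposition}
{\it Let $(\cL,A,y)$ be a context of level $j$, and suppose that $y$ defeats some line.
If $j=0$, suppose also that this line and its premises belong to $\cL$.
Then there are an earlier line $a$ and an admissible point $\xi$, differing from $y$ on at most $\mu_j$ vertices, all in $F(y)$, such that}
\begin{equation}
\nu(a)\ge r_j,\qquad \val(a,\xi)\ge b+1-\gamma_j\nu(a).\label{goal}
\end{equation}

The Theorem follows from the case $j=L$.
Take $\cL=\emptyset$, $A=V$ and $y\equiv\eta$, so that $K=\mathbb R^V$ and $\tilde a=a$.
The point $y$ violates the last line by at least $\ep N/2$, and this line has $\nu\le\sqrt N+m$.
So $y$ defeats it.
But every line has $\nu(a)\le2N^{C+1}<r_L$, which contradicts Eq.~\eqref{goal}.

For $j=0$, take a Boolean $z\in y+K$.
The given line and its premises have the same values at $y$ and at $z$.
The line is not an edge inequality, because $y$ is admissible.
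So $z$ violates a premise, by at least $1$.
This premise and $\xi=y$ satisfy Eq.~\eqref{goal}.

\head{The induction step}

Assume the Proposition at level $j$, and fix a context $(\cL,A,y)$ of level $j+1$ in which $y$ defeats a line.
Put
\[
\gamma=2\gamma_j,\qquad n_1=\Lambda^2\mu_j,\qquad \mu=(d+1)^{2D+1}n_1 .
\]
Let $\hat a=\bar a/\|\bar a\|$, with $\hat a=0$ if $\bar a=0$, and let $H(a)=\tp_{m^9}(\tilde a)^{+1}$.
Define two sums over all lines,
\[
\Phi(h)=\sum_a e^{\hat a\cdot h/\gamma},\qquad \Psi(M)=\sum_a e^{|M\cap H(a)|/\mu}.
\]
A {\it state} consists of a set $M$ of {\it marked} vertices, a vector $h\in K$ supported in $F(y)$, and an admissible point $\xi$.
We require that $\xi=y+h$ outside $M$, that $\xi=y$ outside $F(y)$, and that
\begin{equation}
|M|\le2\Lambda\mu,\qquad \|h\|_\infty\le\mu_L^{-1/2},\qquad \Phi(h)\le eS,\qquad\Psi(M)\le eS.\label{state}
\end{equation}
The triple $(\emptyset,0,y)$ is a state.
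Let $a_0$ be the earliest line defeated by the point of some state, and fix such a state $(M,h,\xi)$.
We shall find an earlier line that either satisfies Eq.~\eqref{goal} at level $j+1$ or is defeated by the point of a state.
The second case contradicts the choice of $a_0$.

\stm{Step 1: Choosing what to fix}
Normalize the terms of $\Phi(h)$ to a probability distribution on lines.
For $k$ independent samples, the average of $\hat a\hat a^{\mathsf T}$ has mean squared Frobenius distance at most $1/k$ from its expectation.
Fix samples that achieve this bound.
If $\|g\|\le\gamma$ and $g$ is orthogonal to the sampled vectors $\hat a$, then $\mathbb E(\hat a\cdot g/\gamma)^2\le k^{-1/2}$.
Since $e^t\le1+2|t|$ for $|t|\le1$, we get
\begin{equation}
\Phi(h+g)\le(1+2k^{-1/4})\Phi(h)=(1+\lambda)\Phi(h).\label{phi}
\end{equation}
Let $\cL'$ consist of $\cL$, the samples, $a_0$, and the premises of $a_0$.

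Normalize the terms of $\Psi(M)$ in the same way.
The {\it popularity} of a vertex $v$ is the probability that $v\in H(a)$.
Call $v$ {\it popular} if its popularity is at least $1/\mu$.
There are at most $(d+1)m^9\mu\le m^{14}$ popular vertices.

Let $T_0$ be the union of $M$, the raised vertices of $y$, the popular vertices, and the sets $\tp(\tilde a)$ for $a_0$ and for the samples.
By Lemma~2(b), choose $A'\subset F(\xi)\setminus T_0^{+(2D+1)}$ that is $Q$-regular for $(\cL',A')$.
Write $K',U'$ for its spaces, and note that $K'\subset K$.
Put $T=F(\xi)\setminus A'$ and $X=T^{+D}$.
Then $|X|=O(\Lambda^{L-j-1}m^{15})$, so $|X|\le\Lambda^{L-j}m^{15}\le N^\beta$.

\stm{Step 2: A context of level $j$}
Apply (R) to $\xi$ with $W=V$, then (S) with target $T$, and then round the free vertices of $\tp(\tilde a_0)$.
Call the result $Y$, and put $F_1=F(Y)$.

In this step and in Step~4 we use Eq.~\eqref{conc} for $O(S+N^{3q})$ statistics.
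All their coefficient vectors are determined by Step~1.
For the point $z$ defined below, Eq.~\eqref{conc} is applied conditionally on $Y$.
The probability that any of these estimates fails is less than $e^{-P^{19}}$.

Apply Eq.~\eqref{conc} to the indicator of $F_1$, with coefficients $\langle u_v\rangle^2$ for one $u$ in each cell.
Since $|M|+m=o(Q)$, this gives
\[
\Delta_{F_1}(u)\ge\tfrac14\Delta_{F(y)}(u)-\tfrac{Q}{100}\quad(u\in U),\qquad
\Delta_{F_1\cap A'}(u)\ge\tfrac14\Delta_{A'}(u)-\tfrac{Q}{100}\quad(u\in U').
\]
So $F_1$ is $(Q/100)$-regular for $(\cL,A)$, and $F_1\cap A'$ is $(Q/10)$-regular for $(\cL',A')$.
Scaling $u$ and using Lemma~2(a), we also get $\|u\one_{F_1}\|^2\ge\|u\one_{F(y)}\|^2/10$ on $U$ and $\|u\one_{F_1\cap A'}\|^2\ge\|u\|^2/10$ on $U'$.

Write $Y-y=(Y-\xi)+(\xi-y-h)+h$, and let $u\in U$.
The last term is orthogonal to $u$.
The middle term is supported in $M$, so its product with $u$ is at most $2|M|\|u\|_\infty\le\|u\one_{F(y)}\|$ in absolute value.
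For the first term, apply Eq.~\eqref{conc} to an orthonormal basis of $\{u\one_{F(y)}:u\in U\}$.
Altogether,
\[
|u\cdot(Y-y)|=O(\sqrt qP^{10})\,\|u\one_{F_1}\|.
\]
Representing this functional in the inner product on $F_1$ gives a vector $\zeta=u_0\one_{F_1}$, with $u_0\in U$, such that
\[
Y+\zeta\in y+K,\qquad \|\zeta\|\le\sigma,\qquad\|\zeta\|_\infty\le\sigma/\sqrt Q .
\]
Round all free vertices of $Y+\zeta$ to get a Boolean point $z$.

The variable $\tilde a_0\cdot(Y-\xi)$ has mean zero and absolute value at most $5N^{C+1}$.
So it is at least $-1/4$ with probability at least $N^{-C-2}$.
By Lemma~2(c), the further event $z\in y+K$ has conditional probability at least $N^{-4q}$.
The product is much larger than $e^{-P^{19}}$.
We fix an outcome in which both events occur and none of the estimates fails.

The same construction, applied to $U'$, gives $\zeta'$ supported in $F_1\cap A'$ such that $u\cdot\zeta'=u\cdot(z-Y-\zeta)$ for all $u\in U'$.
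It obeys the same norm bounds as $\zeta$.
Put
\begin{equation}
y'=Y+\zeta+\zeta'+(z-Y-\zeta)\one_T .\label{yprime}
\end{equation}
Then $y'\in z+K'\subset y+K$ and $F(y')=F_1\cap A'$.
Property (i) holds for $y'$ because $T$ was settled.
No vertex of $A'$ was marked or raised, so $y'$ is admissible with tolerance $2\rho\,4^{-j-1}/(10\ell)+o(1)\le4^{-j}/(10\ell)$.
Its raised vertices lie in $X$.
Thus $(\cL',A',y')$ is a context of level $j$, and we use primes for its quantities.

The vector $y'-Y$ vanishes on $\tp(\tilde a_0)$.
Hence $a_0\cdot y'\ge\val(a_0,\xi)-1/4-3\sigma\|\bar a_0\|$, which exceeds the right side of $a_0$.
Since $a_0\in\cL'$, the number $a_0\cdot y'$ is an integer and $\nu'(a_0)=0$.
So $y'$ defeats $a_0$ in the new context.

\stm{Step 3: An earlier line}
The Proposition at level $j$ gives a line $a$ earlier than $a_0$ and an admissible point $y''$.
This point differs from $y'$ on at most $\mu_j$ free vertices.
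From now on write $\nu=\nu(a)$ and $\nu'=\nu'(a)\ge r_j$.

By minimality, $\|\bar a'\|\le\|\bar a\|$.
So the vector $\tilde a\one_{A'}-\tilde a'\in U'$ has norm at most $2\|\bar a\|$ outside $2m$ vertices.
Lemma~2(a) gives
\begin{equation}
\|\tilde a\one_{A'}-\tilde a'\|_\infty\le4\|\bar a\|/\sqrt Q.\label{cmp}
\end{equation}
Since $y'\in y+K$ and $4\mu_j\le\sqrt Q$, the value in the original context satisfies
\begin{equation}
\val(a,y'')\ge b+1-\gamma_j\nu'-\nu.\label{child}
\end{equation}

\stm{Step 4: Undoing most of the rounding}
Let $w_i$ and $t_i$ be the sorted absolute values of $\tilde a$ on $A'$ and on $T$, respectively.
Put $\Sigma=\Sigma_{n_1}(\tilde a\one_{A'})$ and $s_n=\Sigma_n(\tilde a\one_T)$.
Note that $s_m\le\Gamma\nu$, so $P^{-4}s_m\le\sigma\nu$.

There is $n\in[m_0,m]$ with
\begin{equation}
(d+1)nt_n\le s_n/(10\ell)+P^{-4}s_m .\label{thr}
\end{equation}
Indeed, if this fails for all $n>m_0$, then $s_{n-1}=s_n-t_n\le(1-\theta/n)s_n$ for these $n$.
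Hence $m_0t_{m_0}=s_{m_0}\le2P^{-5}s_m$, and $n=m_0$ works.
Take the least such $n$.
Let $B_1$ be the positions of the $n_1$ largest entries of $\tilde a$ in $A'$, and $B_2$ those of the $n$ largest in $T$.
Put $B=B_1\cup B_2$.
These sets depend only on the line and on Step~1.

Call a vertex {\it flippable} if it is reserved, or if it lies in $T$ and was free just after (S).
A flippable vertex has been rounded, all its neighbors have value $0$ in $Y$ and in $y''$, and no two flippable vertices are adjacent.
In $y''$, reset each flippable $v\in B$ to $1$ if $\tilde a_v>0$ and to $0$ otherwise.
The point stays admissible.

This reset gains $|\tilde a_v|$ whenever $v$ is flippable and $\omega_v$ lies in the appropriate end interval of length $1/(2\ell)$.
That event has probability at least $1/(6\ell\Lambda)$ on $B_1$ and at least $1/(6\ell)$ on $B_2$.
Apply Eq.~\eqref{conc} with the summands of $\Sigma$ and of $s_n$ as coefficients.
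These two vectors have norms at most $\Sigma/\sqrt{m_0}$ and $s_n/\sqrt{m_0}$.
So the total gain is at least
\begin{equation}
\Sigma/(10\ell\Lambda)+s_n/(10\ell).\label{flip}
\end{equation}

Next repeat (R) and (S) on $\xi$ with the same random choices and the same $X$, but with region $B_1^{+2}$ and target $T\cap B_1^{+(D+1)}$.
Call the result $Y^\circ$.
For each fixed line it has mean $\xi$.
It agrees with $Y$ on $B_1^{+1}$ and with $\xi$ outside $B_1^{+(2D+1)}$.
The latter ball avoids $T_0$, so it contains no marked, raised or popular vertex.
In particular $Y^\circ$ is admissible.

Define a point $\xi'$ as follows.
On $B$ use the values of $y''$ after the resets.
Outside $B$ use $Y^\circ$, except that a vertex gets the value $0$ if it has a neighbor in $B$ of value greater than $1/2$.
This point is admissible.
The only case to check is a vertex of value greater than $1/2$ outside $B$ next to a low vertex of $B$.
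That low vertex would lie in $B_1$ and be positive in $Y$, hence in $Y^\circ$, contrary to the admissibility of $Y^\circ$.

We bound the loss outside $B$ in two parts.
First, $y''$ differs from $y'$ on at most $\mu_j$ vertices of $A'$.
Outside $B$, the point $\xi'$ differs from $Y^\circ$ only on those vertices and on neighbors of $B_2$.
To see this, suppose that $v$ is set to $0$ because of a neighbor $u\in B_1$, and that $Y_v=Y^\circ_v>0$.
Then $u$ is not flippable, so $Y_u>0$ and $y''_u>1/2$.
Hence $v$ is free in $Y$ and lies outside $T$, while $y''_v=0$.
All these differences together cost at most $2\mu_jw_{n_1}+dn(t_n+w_{n_1})$.

Second, put $f=\tilde a\one_{F(\xi)\setminus B}$, so that $\|f\|\le2\|\bar a\|+\sqrt{t_ns_m}$.
By Eqs.~\eqref{conc} and \eqref{yprime}, and since $n\ge4\sigma^2P^4$,
\[
|f\cdot(y'-Y^\circ)|\le4\sigma\|f\|\le8\sigma\nu+nt_n+P^{-4}s_m .
\]
By Eq.~\eqref{thr}, the second term of Eq.~\eqref{flip} pays for $(d+1)nt_n$ up to $\sigma\nu$.
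Also $(2\mu_j+dn)w_{n_1}\le3\Sigma/\Lambda^2$.
With Eq.~\eqref{child} we obtain
\begin{equation}
\val(a,\xi')\ge b+1-\gamma_j\nu'+\Sigma/(20\ell\Lambda)-O(\sigma\nu).\label{undo}
\end{equation}
Put $M'=M\cup B_1^{+(2D+1)}\cup B_2^{+1}\cup\tp(\tilde a)$.
Then $\xi'=y+h$ outside $M'$, and $\xi'=y$ outside $F(y)$.
Moreover $|M'|\le3\Lambda\mu\le\mu_{j+1}$.

\stm{Step 5: A small perturbation}
Let $B_3$ be the positions of the $m^7$ largest entries of $\tilde a$ in $A'$.
Let $a^\perp$ be the orthogonal projection of $a$ onto the vectors of $K'$ that vanish on $B_3$.
Then $a^\perp=(\tilde a-u)\one_{A'\setminus B_3}$ for some $u\in U'$ of norm at most $\|\bar a\|$ outside $B_3$.
Lemma~2(a) gives $\|u\|_\infty\le2\|\bar a\|/\sqrt Q$, and so $\|a^\perp\|_\infty\le2\|\bar a\|m^{-7/2}$.

Since $n_1\ge m^4$,
\[
\sum_{m<i\le m^7}w_i^2\le w_m\Sigma+m^7w_{n_1}^2\le2\Sigma^2/m .
\]
The vector $\tilde a\one_{A'}-u$ is a candidate in the definition of $\tilde a'$.
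Hence $\|\bar a'\|\le\|a^\perp\|+\Sigma\sqrt{2/m}+2m^{-3/2}\|\bar a\|$.
By Eq.~\eqref{cmp}, $\Sigma_m(\tilde a')\le\Sigma+\|\bar a\|$.
Together these give
\begin{equation}
\nu'\le\|a^\perp\|+2(\Sigma+\nu)/\Gamma.\label{nup}
\end{equation}

Put $g=\gamma a^\perp/\max(\|a^\perp\|,\|\bar a\|/\gamma)$, with $g=0$ if $\bar a=0$.
Then $g\in K'$, $g$ vanishes on $\tp(\tilde a)$, and
\[
\|g\|\le\gamma,\qquad\|g\|_\infty\le2\gamma^2m^{-7/2}\le\lambda\mu_L^{-1/2},\qquad \tilde a\cdot g\ge\gamma\|a^\perp\|-\nu .
\]
Add $g$ to $\xi'$ outside $M'$, and call the result $\xi''$.
Leaving out $M'$ costs at most $\|\bar a\|\|g\|_\infty\sqrt{|M'|}\le\nu$.
Now use Eqs.~\eqref{undo} and \eqref{nup}, together with $\gamma=2\gamma_j$ and $2\gamma/\Gamma\le1/(20\ell\Lambda)$.
We get
\begin{equation}
\val(a,\xi'')\ge b+1+\gamma_j\nu'-O(\sigma\nu)\ge b+1+\gamma_jr_j-O(\sigma\nu).\label{gain}
\end{equation}

The vector $g$ is orthogonal to each sampled line and vanishes on $T_0$.
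So it is orthogonal to the sampled tails, and Eq.~\eqref{phi} applies.
In particular $\hat a\cdot(h+g)\le\gamma(\Lambda+2)$.
Since $M'\supset\tp(\tilde a)$ and $\|h+g\|_\infty\sqrt{|M'|}\le2$, it follows that
\begin{equation}
\tilde a\cdot(h+g)\one_{V\setminus M'}\le3\Lambda\gamma\nu.\label{load}
\end{equation}

\stm{Step 6: Conclusion}
Suppose first that $\nu\ge r_{j+1}$.
Replace $\xi''$ by $y$ outside $M'$.
The point remains admissible, and it differs from $y$ on at most $\mu_{j+1}$ vertices, all free.
By Eqs.~\eqref{gain} and \eqref{load}, its value is at least $b+1-\gamma_{j+1}\nu$.
This is Eq.~\eqref{goal} at level $j+1$.

Suppose instead that $\nu<r_{j+1}$.
We restore the conditions \eqref{state} at a cost $O(\sigma\nu)$.

Put $h'=(1-\lambda)(h+g)$, and replace $\xi''$ by $y+h'$ outside $M'$.
By Eq.~\eqref{load} this costs at most $3\lambda\Lambda\gamma\nu\le\sigma\nu$.
We have $\|h'\|_\infty\le\mu_L^{-1/2}$.
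Jensen's inequality and Eq.~\eqref{phi} give $\Phi(h')/S\le(e^{1+\lambda})^{1-\lambda}\le e$.

To {\it release} a marked vertex $v$, remove its mark and give it the value $y_v+h'_v$.
If $v$ is low in $y$, also set to $0$ its neighbors of value greater than $1/2$.
Such neighbors are marked and belong to $F(y)$.
A release preserves admissibility and changes only $\{v\}^{+1}$.

First release all marks outside $H(a)$.
This costs at most $(d+1)|M'|\|\bar a\|/\sqrt{m^9-m}=O(\nu)$.

The set $M'\setminus M$ consists of at most $\mu$ vertices that are not popular and at most $(d+2)m$ others.
Therefore
\[
\Psi(M')\le(1+2/\mu)\,e^{(d+2)m/\mu}\,\Psi(M)\le e^{O(m/\mu)}\,eS,
\]
and releases only decrease $\Psi$.
Suppose that the current set $M''$ of marks has $\Psi(M'')>eS$, and compute popularity from $\Psi(M'')$.
The entropy of this distribution is at most $\log S$.
So the mean of $|M''\cap H(\cdot)|/\mu$ is at least $\log(\Psi(M'')/S)>1$.
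In other words, the popularities of the marks sum to more than $\mu$.

The set $\tp_{m^3}(\tilde a)^{+1}$ has at most $\mu/2$ elements.
So some mark outside it has popularity at least $\mu/(2|M'|)$.
Releasing that mark multiplies $\Psi$ by at most $1-1/(4|M'|)$ and costs $O(m^{-3/2}\nu)$.
After $O(m|M'|/\mu)=O(\Lambda m)$ such releases we reach $\Psi(M'')\le eS$, at a total cost $O(\nu)$.
Since $M''\subset H(a)$, we also have $|M''|\le\mu\log\Psi(M'')\le2\Lambda\mu$.

We have produced a state whose point has value at least $b+1+\gamma_jr_j-O(\sigma\nu)$ on the line $a$.
By Eq.~\eqref{par} and $\nu<r_{j+1}$, we have $1/2+\gamma_jr_j\ge P\sigma\nu/2$.
So this point defeats $a$.
Since $a$ is earlier than $a_0$, this is a contradiction.
Hence $\nu\ge r_{j+1}$, which completes the induction and the proof of the Theorem.
\qd

\end{document}
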